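# A square-root law for composite survival endpoints that never reward death

Claude

*Autonomous unpublished manuscript*

## Abstract

Composite endpoints of recurrent events and death are meant to stop a treatment from appearing beneficial because its recipients die sooner. While-alive measures pursue this aim by giving death a weight and dividing the event burden by survival time. We determine which estimands can achieve it. In a joint frailty model with unbounded frailty and positive initial rates of recurrence and death, every estimand that counts all events and has a finite-variance influence function favors some treatment whose only effect is to hasten death. The exact limit is a square-root law: if further events are never scored as improvements, a cost $\phi(k)$ for surviving with $k$ events is attainable if and only if $\sum_k\phi(k)^2/k^2<\infty$. We also characterize the while-alive losses that never favor such a treatment, under a condition on event timing that allows arbitrary frailty and event-dependent mortality. One of them gives the $k$th event weight $1/k$ and death a weight logarithmic in its time. Finally, we derive the best exponents of convergence beyond the limit. Among estimands unaffected by mortality, only functions of the patient-weighted event rate can be estimated faster than $n^{-1/3}$.

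## 1 Introduction

Many trials in chronic disease record a recurrent event, such as hospitalization, that is stopped by death. A patient who dies has no further events, so a harmful treatment can lower the event count. This difficulty was central to the European qualification opinion on recurrent event endpoints (CHMP, 2020). A minimal requirement on a primary estimand is that it should not favor a treatment which does nothing except shorten lives.

Two remedies are in use. The composite strategy adds death to the count with a chosen weight (Mao and Lin, 2016). The while-alive strategy divides by time alive, either within each patient or after averaging over patients, which gives the patient-weighted and exposure-weighted rates (Schmidli et al., 2023; Mao, 2023). Fang, Uno and Li (2025) combine both strategies in a regression framework and leave the weights to clinical judgment. Efficient and doubly robust estimators have followed (Ragni et al., 2026; Fang, Zhao and Li, 2026), and the latter paper gives protection against rewarding shorter survival as a reason for the approach.

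Earlier work shows that particular estimands lack this protection. Joint frailty calculations showed that the exposure-weighted rate can move in the wrong direction as mortality rises (CHMP, 2020; see also Wei et al., 2023). Huang et al. (2026) found inflated error rates when the event rate changes over time. Janvin et al. (2024) and Zhao et al. (2026) separate effects on survival from effects on the nonfatal outcome under additional identifying assumptions. A similar paradox is known in poverty measurement (Kanbur and Mukherjee, 2007). These results leave open whether better weights, or an entirely different estimand, would meet the requirement.

In this paper, we answer that question. Theorem 1 characterizes the losses that meet the requirement. Theorem 2, the main result, covers every estimand with a finite-variance influence function and gives the exact limit on how heavily it may weight repeated events. Theorems 3 and 4 describe what is possible without finite variance. We then show how the guarantee transfers to while-alive regression. Proofs are in the Appendix.

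## 2 Motivating example

Take the length of follow-up as the unit of time. Suppose that each patient has hospitalizations at a constant Poisson rate $\Lambda$, that $\Lambda$ is exponential with mean 2, and that nobody dies under control. The mean is close to the number of hospitalizations per patient in the HF-ACTION analysis of Fang, Uno and Li (2025). The treatment kills, at time $0.1$, everyone with $\Lambda>c$, and has no other effect.

With weight 1 for hospitalization and $w_D$ for death, the exposure-weighted loss rates are
$$
l_0=2,\qquad l_1=2-\frac{e^{-c/2}(0.9c-w_D)}{1-0.9e^{-c/2}}.
$$
For $w_D=2$, the weight used in that analysis, and $c=4$, the treatment kills 13.5% of patients and has rate ratio $0.88$. Any larger $w_D$ is defeated by a larger $c$. One might instead let the weight of death depend on its time and on the preceding events, or abandon the ratio of means. We show below that no such change succeeds while all events are counted equally and the variance stays finite.

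## 3 Methods

### 3.1 While-alive measure and lethal treatments

Let $N(t)$, $0\le t\le1$, be a finite counting process with event times $0<T_1<T_2<\cdots$, and let $D>0$ be the time of death. Write
$$
X=D\wedge1,\qquad \Delta=\mathbb I(D\le1),\qquad K=N(X).
$$
A patient's history $O$ consists of $X$, $\Delta$ and the event times up to $X$. We work with uncensored histories, since these define the estimand and independent censoring can only make estimation harder.

A *loss* assigns $\phi(k)$ to a survivor with $k$ events and $h(k,t)$ to a patient who dies at $t$ after $k$ events. Both are nonnegative and nondecreasing in $k$, and $\phi(0)=0$. The loss and its while-alive rate are
$$
\mathcal L=\Delta\,h(K,D)+(1-\Delta)\,\phi(K),\qquad l=\frac{\mathbb E\mathcal L}{\mathbb EX}.\tag{1}
$$
This is a while-alive loss rate in the sense of Mao (2023). The weights in Section 2 correspond to $\phi(k)=k$ and $h(k,t)=k+w_D$.

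A *lethal treatment* is a joint law of $(N,D_0,D_1)$ with $D_1\le D_0$. In arm $a\in\{0,1\}$, the same process $N$ is observed up to $X_a=D_a\wedge1$. Thus treatment prolongs no life and prevents no event in a living patient. Subscripts 0 and 1 denote control and treatment.

To describe event timing, fix an increasing *clock* $m$ with $m(0+)=0$ and $m(1)=1$, having a continuous positive derivative on $(0,1]$. Put $r=m'/m$. The main example is $m(t)=t^q$, for which $r(t)=q/t$. We use the following condition.

**(R)** For every $k\ge1$ and measurable $f\ge0$,
$$
\mathbb E\{f(X_1,T_k)\,\mathbb I(X_1<T_k\le X_0)\}\le k\,\mathbb E\int_{X_1}^{X_0}f(X_1,t)\,\mathbb I\{N(t)=k\}\,r(t)\,dt .
$$

The condition concerns patients killed by treatment who would otherwise have been alive at $t$ with $k$ events. It bounds by $k\,r(t)\,dt$ the chance that one of those events falls in the last $dt$.

Call a lethal treatment *frailty-driven* if, given a frailty $\Lambda$, the process $N$ is Poisson with mean function $\Lambda m(t)$ and is independent of $(D_0,D_1)$. Write $\pi_k(x)=e^{-x}x^k/k!$. The conditional density of $T_k$ is then $k\,r(t)\pi_k\{\Lambda m(t)\}$, so (R) holds with equality for every joint law of $(\Lambda,D_0,D_1)$. This cancellation of the frailty is the one exploited by Wang, Qin and Chiang (2001). Condition (R) also allows patient-specific trajectories and deaths that depend on past events.

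**Proposition 1.** *Given a latent type $U$, let $N$ be Poisson with an integrable intensity satisfying $t\mu_U(t)\le q_0\int_0^t\mu_U(s)\,ds$. Let $D_1=D_0\wedge D'$, where $D_0$ and $D'$ are independent given $(U,N)$ and have hazards that depend on $U$ and on past events. Suppose that inserting an event lowers neither hazard and raises their sum by at most $c$. Then (R) holds for $m(t)=t^q$ with $q=q_0e^c$.*

### 3.2 Losses that never reward death

**Theorem 1.** *Let each $h(k,\cdot)$ be continuously differentiable on $(0,1]$. The following are equivalent.*

*(a) $l_1\ge l_0$ for every lethal treatment satisfying (R).*

*(b) $\mathbb E\mathcal L_1\ge\mathbb E\mathcal L_0$ for every lethal treatment satisfying (R).*

*(c) For all $k\ge0$ and $0<t\le1$,*
$$
h(k,1)\ge\phi(k),\qquad -\partial_th(k,t)\ge k\,r(t)\{h(k,t)-h(k-1,t)\},\tag{2}
$$
*where the last expression is zero for $k=0$.*

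Proposition 1, Theorem 1 and the following corollary are proved in Appendix A.1.

**Corollary 1.** *(a) Give the $k$th event weight $w_k\ge0$ and death at $t$ a continuously differentiable weight $w_D(t)\ge0$. Then (2) holds if and only if*
$$
-w_D'(t)\ge r(t)\sup_{k\ge1}kw_k\qquad(0<t\le1).
$$

*(b) Let $\Phi\ge0$, with $\Phi(0)=0$ and with $x\Phi'(x)$ continuous, nonnegative and nondecreasing on $(0,\infty)$. Then $\mathcal L=\Phi\{(K+\Delta)/m(X)\}$ satisfies (2).*

Part (a) excludes equal positive event weights, whatever the weight of death. If the first event has weight 1, the smallest permissible death weight is $\log\{1/m(t)\}$. The largest event weights compatible with it are $1/k$. Together they give the *harmonic loss*
$$
\mathcal L^H=\sum_{k=1}^K\frac1k+\log\frac1{m(X)}.\tag{3}
$$

### 3.3 The square-root law

Theorem 1 concerns estimands of the form (1) and asks for protection against a wide class of treatments. We now allow arbitrary estimands, and ask only for protection against frailty-driven treatments near one control law $P$. We assume that $P$ arises from a joint frailty model with the following properties.

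(i) The frailty $\Lambda$ has a continuous positive density on $(0,\infty)$.

(ii) Given $\Lambda=\lambda$, the process $N$ is Poisson with mean function $\lambda m(t)$, where $c_1t^q\le m(t)\le c_2t^q$ for some $q\ge1$ and $c_1,c_2>0$.

(iii) Given $\Lambda=\lambda$, the death time is independent of $N$. Its hazard $\alpha(t\mid\lambda)$ is continuous and positive on $[0,1]\times(0,\infty)$.

(iv) With $\bar\alpha(\lambda)=\sup_t\alpha(t\mid\lambda)$, we have $\mathbb E[(1+\Lambda^2)\{1+\bar\alpha(\Lambda)\}]<\infty$.

These conditions cover the usual gamma and log-normal joint frailty models. Any continuous positive baseline event rate on $[0,1]$ gives $q=1$, and a Weibull baseline of shape at least one gives $q$ equal to that shape.

Let $\mathcal N=\{Q:1/2\le dQ/dP\le3/2\}$. An *estimand* is a real function $\Psi$ on $\mathcal N$, with lower values preferred. Two-arm contrasts are included by holding the control law at $P$. We say that $\Psi$ is *mortality-monotone at $P$* if $\Psi(P_1)\ge\Psi(P)$ for every frailty-driven lethal treatment whose control arm is the model above and whose treated law $P_1$ lies in $\mathcal N$.

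An *influence function* of $\Psi$ is an integrable $\xi(O)$ such that
$$
\frac{d}{d\varepsilon}\Psi\{(1+\varepsilon s)P\}\Big|_{\varepsilon=0}=\mathbb E(\xi s)
$$
for every bounded mean-zero $s(O)$. The estimand is *regular* if $\mathbb E\xi^2<\infty$. Standard root-$n$ inference and sandwich variances rest on this property (van der Vaart, 1998, Chapter 25).

The cost that $\Psi$ attaches to $k$ events in a survivor is its *survivor profile*
$$
\phi(k)=\mathbb E(\xi\mid\Delta=0,K=k)-\mathbb E(\xi\mid\Delta=0,K=0).
$$
For the rate (1), $\xi=(\mathcal L-lX)/\mathbb EX$, so the profile is the earlier $\phi$ divided by $\mathbb EX$. Finally, $\Psi$ is *event-monotone* if $\mathbb E(\xi\mid K=k,X,\Delta)$ is almost surely nondecreasing in $k$. This means that, for equal survival, more events are not scored as better.

**Theorem 2.** *Assume (i)–(iv), and let $p\ge1+1/q$.*

*(a) If $\Psi$ is mortality-monotone at $P$ and $\mathbb E|\xi|^p<\infty$, then $\liminf_{k\to\infty}\phi(k)/k\le0$.*

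*(b) If $\Psi$ is also event-monotone, then*
$$
\sum_{k\ge1}\frac{\phi(k)^p}{k^{1+1/q}}<\infty.\tag{4}
$$

*(c) Conversely, let $\phi$ be nondecreasing, with $\phi(0)=0$, and satisfy (4). Then $\phi$ is the survivor profile of an event-monotone while-alive rate whose loss satisfies (2) and whose influence function has a finite $p$th moment.*

The proof is in Appendix A.2. The value $p=2$ is always allowed. For $q=1$, it gives the criterion $\sum_k\phi(k)^2/k^2<\infty$. Thus $k^\gamma$ is attainable exactly when $\gamma<1/2$, and $\sqrt k/\log(e+k)$ is attainable although $\sqrt k$ is not. For general $q$, the critical exponent is $1/(2q)$.

Part (a) says that every regular estimand with a linearly increasing survivor profile strictly favors some lethal treatment. Any test that is consistent for a decrease in that estimand will declare the treatment beneficial with probability tending to one. This applies to the mean frequency (Ghosh and Lin, 2000), the area under it, its weighted composite version, and the exposure-weighted rate. It still applies after the loss of patients who die is replaced by any square-integrable function of their history.

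**Remark 1.** Square-root and cube-root transformations of $K/X$ are used to stabilize the patient-weighted estimand (Holst and Scheike, 2026). They reward early death, because $\mathbb E\{N(t)/t\}^\gamma\to0$ as $t\downarrow0$ for a constant-rate Poisson process and $0<\gamma<1$. For $m(t)=t$, Corollary 1(b) shows that counting death as one more event removes this defect. Under (i)–(iv), the loss $\{(K+\Delta)/X\}^\gamma$ has finite variance exactly when $\gamma<1/2$.

**Remark 2.** A decreasing function of the time to the first event or death can never be improved by a lethal treatment. For $m(t)=t$, the score $(T_1\wedge X)^{-\gamma}$ has finite variance when $\gamma<1/2$, and its survivor profile is of order $k^\gamma$. By Theorem 2, using the whole event history does not permit a larger exponent, even when only frailty-driven treatments are considered.

## 4 Extension to non-regular estimands

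### 4.1 The cost of exceeding the limit

Fix $0<\gamma\le1$. Call $\kappa\in(0,1/2]$ *attainable* if some integrable loss with $\phi(k)=k^\gamma$ has a rate $l$ that is mortality-monotone at $P$ and admits estimators, based on $n$ independent histories, with
$$
\sup_{Q\in\mathcal N}\mathbb E_Q|\hat l_n-l(Q)|=O(n^{-\kappa}).
$$

**Theorem 3.** *Under (i)–(iv), the supremum of the attainable exponents is*
$$
\min\Big[\frac12,\ \max\Big\{1-q\gamma,\ \frac1{q+1}\Big\}\Big].
$$

The proof is in Appendix A.3. When $q=1$, exceeding the limit makes the variance infinite but costs less than any power of $n$. When $q>1$, the cost is polynomial. For the Weibull shape $1.25$ in the simulations of Fang, Uno and Li (2025), the critical profile is $k^{2/5}$, and counting all events equally lowers the best exponent to $4/9$.

### 4.2 Estimands unaffected by mortality

A stronger wish is for a measure of recurrent events that does not respond to mortality at all. Here we need no influence function and no continuity.

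Let $\mathcal M$ be the following model. The frailty has an arbitrary distribution $F$ on $[1,2]$. Given $\Lambda$, the process $N$ is Poisson with constant rate $\Lambda$ and is independent of $D$, whose conditional density on $(0,1]$ is at most $1/2$.

Call an estimand on $\mathcal M$ *neutral* if it depends only on $F$, say $\Psi=\psi(F)$. This is the same as being unchanged by frailty-driven lethal treatments within $\mathcal M$, since each law arises in that way from a law without deaths. Define
$$
\epsilon_{n,1}=\sqrt{(\log n)/n},\qquad \epsilon_{n,d}=n^{-1/(d+1)}\quad(d\ge2).
$$

**Theorem 4.** *Let $d\ge1$. If a neutral estimand is not determined by the moments $\mathbb E\Lambda^j$, $0\le j<d$, then*
$$
\liminf_{n\to\infty}\ \epsilon_{n,d}^{-1}\ \inf_{\hat\Psi_n}\ \sup_{Q\in\mathcal M}\mathbb E_Q|\hat\Psi_n-\Psi(Q)|>0.
$$
*The neutral estimand $\mathbb E\Lambda^d$ can be estimated at rate $\epsilon_{n,d}$ uniformly over $\mathcal M$.*

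The proof is in Appendix A.4. Taking $d=1$ shows that no nonconstant neutral estimand is root-$n$ estimable. Taking $d=2$ shows that one estimable at rate $o(n^{-1/3})$ must be a function of $\mathbb E\Lambda=\mathbb E(K/X)$, the patient-weighted rate. Slow rates for averages of ratios with small denominators are familiar in panel data (Graham and Powell, 2012). Theorem 4 shows that no other neutral summary avoids them.

## 5 Practical considerations

With $m(t)=t^q$, the harmonic loss gives the $k$th event weight $1/k$ and death at time $t$ weight $q\log(1/t)$. It has all moments under (i)–(iv), and the same weights satisfy Corollary 1 at every earlier horizon. Losses for several event types can be added, by Theorem 1(b).

Proposition 1 guides the choice of $q$. The value $q=1$ covers all constant or decreasing individual event rates when death depends only on patient type. The value $q=2$ also covers linearly increasing rates, or alternatively constant rates with each event adding up to $\log2$ to the death hazard.

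The guarantee carries over to regression even when the regression model is wrong. Let $A$ be a randomized treatment indicator, $Z$ a vector of baseline covariates, and $\eta$ a link whose inverse is positive and strictly increasing. With a correct censoring model, the single-horizon estimating equation of Fang, Uno and Li (2025) has the population form
$$
\mathbb E\big[(1,A,Z^\top)^\top\{\mathcal L-\eta^{-1}(\beta_0+\beta_AA+\beta_Z^\top Z)X\}\big]=0.\tag{5}
$$

**Corollary 2.** *If the loss is integrable and satisfies (2), then every solution of (5) has $\beta_A\ge0$ under every lethal treatment satisfying (R).*

To see this, note that randomization and the first two coordinates of (5) give $\mathbb E\mathcal L_a=\mathbb E\{\eta^{-1}(\beta_0+\beta_Aa+\beta_Z^\top Z)X_a\}$ for $a=0,1$. If $\beta_A<0$, then $X_1\le X_0$ forces $\mathbb E\mathcal L_1<\mathbb E\mathcal L_0$, contrary to Theorem 1.

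The harmonic loss also has a patient-level interpretation. For $m(t)=t$, a patient with Poisson rate $\lambda$ and restricted survival $x$ has mean loss $\int_0^{\lambda x}(1-e^{-u})u^{-1}du-\log x$. Its differential is
$$
(1-e^{-\lambda x})\,d\log\lambda-e^{-\lambda x}\,d\log x.
$$
Hence a change from $(\lambda_0,x_0)$ to $(\lambda_1,x_1)$ alters the mean loss by a convex combination of $\log(\lambda_1/\lambda_0)$ and $\log(x_0/x_1)$. For patients with frequent events, the change is close to the log rate ratio.

In the example of Section 2, the harmonic loss gives a rate ratio of about $1.21$ instead of $0.88$. Its cost in efficiency is moderate. With exponential frailty of mean $\mu$ and no deaths, $\Pr(K\ge k)=z^k$ for $z=\mu/(1+\mu)$. The harmonic loss then has mean $\log(1+\mu)$ and variance $\sum_kz^k/k^2$. Its Pitman efficiency relative to the raw count, for a change in $\mu$, is therefore $z/\sum_k(z^k/k^2)$. This equals $0.80$ at $\mu=2$ and always exceeds $6/\pi^2$.

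## 6 Discussion

Counting all recurrent events equally, never rewarding death, and having finite variance are incompatible. The weights of a composite endpoint are therefore restricted by more than clinical judgment. Theorem 2 gives the exact restriction on their growth, and Corollary 1 gives simple weights that respect it.

The results have limits. Theorem 2 uses unbounded frailty and a positive death hazard at the start of follow-up. It does not apply if individual event rates have a known bound, or if the dependence of excess mortality on frailty is confined to a parametric family. Condition (R) involves events that would have occurred after death, so it cannot be verified from trial data, and $q$ should be varied in a sensitivity analysis. Finally, our requirement concerns treatments that offer no benefit. It does not say how a real reduction in events should be traded against a real increase in mortality, and survival should still be reported separately.

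## Appendix

Except in the proof of Proposition 1, $c$ and $C$ denote positive finite constants whose values may change.

### A.1 Proofs for Sections 3.1 and 3.2

**Proof of Proposition 1.** Condition on $U$ and write $\mu=\mu_U$. The Mecke equation (Last and Penrose, 2017, Theorem 4.1) states that, for measurable $G\ge0$,
$$
\mathbb E\sum_jG(T_j,N)=\int_0^1\mathbb E\,G(s,N+\delta_s)\,\mu(s)\,ds,
$$
where $N+\delta_s$ has an extra event at $s$. Let $\alpha_0$ and $\alpha'$ be the two hazards. For $x<t\le1$, put
$$
W(N;x,t)=\alpha'(x\mid N)\exp\Big\{-\int_0^x\alpha'(u\mid N)\,du-\int_0^t\alpha_0(u\mid N)\,du\Big\}.
$$
Given $N$, this is the subdensity of $X_1$ at $x$ on the event $\{X_1<t\le X_0\}$. Let $V_k(x,t)=\mathbb E[\mathbb I\{N(t)=k\}W(N;x,t)]$.

An event inserted at $t$ does not change $W(N;x,t)$. By the Mecke equation, the left side of (R) is therefore $\iint_{x<t}f(x,t)\mu(t)V_{k-1}(x,t)\,dx\,dt$. The right side is $\iint_{x<t}f(x,t)(q/t)kV_k(x,t)\,dx\,dt$.

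An event inserted before $t$ multiplies $W$ by at least $e^{-c}$. Applying the Mecke equation to the $k$ events in $(0,t]$ gives
$$
kV_k(x,t)=\int_0^t\mathbb E[\mathbb I\{N(t)=k-1\}W(N+\delta_s;x,t)]\,\mu(s)\,ds\ge e^{-c}\,\frac{t\mu(t)}{q_0}\,V_{k-1}(x,t).
$$
This proves (R) given $U$, and averaging over $U$ completes the proof. ∎

**Proof of Theorem 1.** *(c) implies (b).* For an integer $M$, let $h_M(k,t)=h(k\wedge M,t)$ and $\nabla h_M(k,t)=h_M(k,t)-h_M(k-1,t)$. The function $h_M$ also satisfies the differential inequality in (2). Along each path,
$$
h_M(K_0,X_0)-h_M(K_1,X_1)=\int_{X_1}^{X_0}\partial_th_M\{N(t),t\}\,dt+\sum_{k=1}^M\mathbb I(X_1<T_k\le X_0)\nabla h_M(k,T_k).
$$
All terms are bounded on $\{\varepsilon<X_1<1\}$. Apply (R) to the $k$th summand with $f(x,t)=\mathbb I(\varepsilon<x<1)\nabla h_M(k,t)$, and then use (2). This gives
$$
\mathbb E\{h_M(K_0,X_0);\ \varepsilon<X_1<1\}\le\mathbb E\{h_M(K_1,X_1);\ \varepsilon<X_1<1\}.
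$$
Let $M\to\infty$ and $\varepsilon\downarrow0$, using monotone convergence. On $\{X_1<1\}$ we have $\mathcal L_1=h(K_1,X_1)$ and $\mathcal L_0\le h(K_0,X_0)$. On $\{X_1=1\}$ we have $K_1=K_0$ and $\Delta_1\ge\Delta_0$, so $\mathcal L_1\ge\mathcal L_0$. Hence (b) holds.

*(b) implies (a).* The losses are nonnegative and $\mathbb EX_1\le\mathbb EX_0$.

*(a) implies (c).* Take any lethal treatment satisfying (R) with finite mean losses. Mix its population, in proportion $\varepsilon$, with patients who survive event-free in both arms. The mixture satisfies (R), and its rates are $\varepsilon\mathbb E\mathcal L_a/(1-\varepsilon+\varepsilon\mathbb EX_a)$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\mathbb E\mathcal L_1\ge\mathbb E\mathcal L_0$.

The choice $D_1=1<D_0$, with exactly $k$ events, now gives $h(k,1)\ge\phi(k)$.

Next take $D_1=s<t=D_0\le1$, and $k$ independent event times with distribution function $m(\cdot)/m(t)$ on $(0,t]$. The density of $T_j$ at $u$ is $j\,r(u)\Pr\{N(u)=j\}$, so (R) holds. With $z=m(s)/m(t)$, we obtain
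$$
\sum_{j=0}^k\binom kjz^j(1-z)^{k-j}h(j,s)\ge h(k,t).
$$
The two sides agree at $s=t$, so the left derivative of the sum at $s=t$ is nonpositive. That derivative is $\partial_th(k,t)+k\,r(t)\{h(k,t)-h(k-1,t)\}$. ∎

**Proof of Corollary 1.** For (a), substitute $\phi(k)=\sum_{j\le k}w_j$ and $h(k,t)=\phi(k)+w_D(t)$ in (2).

For (b), we have $\phi(k)=\Phi(k)$ and $h(k,t)=\Phi(y)$, where $y=(k+1)/m(t)$. Thus $h(k,1)\ge\phi(k)$ and $-\partial_th(k,t)=r(t)\,y\Phi'(y)\ge0$. For $k\ge1$,
$$
k\{h(k,t)-h(k-1,t)\}=k\int_{k/m(t)}^{y}x\Phi'(x)\frac{dx}x\le k\log(1+1/k)\,y\Phi'(y)\le y\Phi'(y).\qquad∎
$$

### A.2 Proof of Theorem 2

We first translate mortality-monotonicity into a property of the influence function. We then show that growth beyond (4) would force linear growth in frailty among early deaths, which the moment condition forbids.

Set $D=\infty$ for survivors and $m(\infty)=1$. Subtract a constant from $\xi$ so that $\mathbb E(\xi\mid D=\infty,K=0)=0$. Until the proof of part (c), write
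$$
h(k,t)=\mathbb E(\xi\mid K=k,D=t),\qquad g(\lambda,t)=\sum_{k\ge0}h(k,t)\,\pi_k\{\lambda m(t)\}.
$$
In particular, $h(k,\infty)=\phi(k)$. Given $(\Lambda,D,K)$, the event times are an ordered sample from $m(\cdot)/m(X)$, a law free of $\Lambda$. Therefore $\mathbb E(\xi\mid\Lambda,D)=g(\Lambda,D)$.

Let $\rho(\lambda,t)$ be the density of $(\Lambda,D)$, where $t$ carries Lebesgue measure on $(0,1]$ and a unit mass at $\infty$. By (i) and (iii), $\rho$ is bounded away from zero when $\lambda$ ranges over a compact subset of $(0,\infty)$.

**Lemma 1.** *If $\Psi$ is mortality-monotone at $P$, there is a set $\mathcal T\subset(0,1)$ of full measure such that, for every $\lambda\ge0$, the function $g(\lambda,\cdot)$ is finite and nonincreasing on $\mathcal T\cup\{\infty\}$.*

*Proof.* Since $\mathbb E|h(K,D)|<\infty$, for almost every $t$ and for $t=\infty$ the series defining $g$ converges absolutely for almost every $\lambda>0$. Apart from an exponential factor it is a power series. It therefore converges for all $\lambda\ge0$ and is continuous in $\lambda$.

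Let $B\subset(0,\infty)$ be a compact interval with rational endpoints. Let $I\subset(0,1)$ be an interval, and let $J$ be either a later interval in $(0,1)$ or the set $\{\infty\}$, for which $|J|=1$. The function
$$
b(\lambda,t)=\frac{\mathbb I(\lambda\in B)}{\rho(\lambda,t)}\Big\{\frac{\mathbb I(t\in I)}{|I|}-\frac{\mathbb I(t\in J)}{|J|}\Big\}
$$
is bounded. For small $\varepsilon>0$, the density $(1+\varepsilon b)\rho$ has the same frailty distribution as $\rho$, and a stochastically smaller death time given $\Lambda$. Couple the two death times by their conditional quantiles, independently of $N$ given $\Lambda$. This is a frailty-driven lethal treatment, with treated law $(1+\varepsilon s)P\in\mathcal N$ for $s=\mathbb E(b\mid O)$. Consequently,
$$
0\le\mathbb E(\xi s)=\mathbb E(\xi b)=\frac1{|I|}\int_I\int_Bg(\lambda,t)\,d\lambda\,dt-\frac1{|J|}\int_J\int_Bg(\lambda,t)\,d\lambda\,dt.
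$$

Let $\mathcal T$ consist of the times at which the series converges everywhere and which are Lebesgue points of $\int_Bg(\lambda,\cdot)\,d\lambda$ for each of the countably many $B$. Shrinking $I$ and $J$ gives $\int_B\{g(\lambda,t)-g(\lambda,t')\}\,d\lambda\ge0$ for all $B$ and all $t<t'$ in $\mathcal T\cup\{\infty\}$. Continuity in $\lambda$ completes the proof. ∎

The next lemma uses a change of measure of the kind underlying the bound of Chapman and Robbins (1951). Put $v_p(t)=\sum_k|h(k,t)|^p\,m(t)^k/k!$.

**Lemma 2.** *Let $\mathbb E|\xi|^p<\infty$ with $p\ge1+1/q$. Then $\int_0^1v_p(t)\,dt<\infty$. Moreover, there are no $c>0$ and $j_0$ such that*
$$
g(2^j,t)\ge c\,2^j\quad\text{for all }j\ge j_0\text{ and all }t\in\mathcal T\text{ with }m(t)\le4^{-j}.\tag{6}
$$

*Proof.* The density of $(K,D)$ at $(k,t)$ is at least $\int_1^2\rho(\lambda,t)\pi_k\{\lambda m(t)\}\,d\lambda\ge c\,m(t)^k/k!$. By Jensen's inequality, $\int_0^1v_p\le C\,\mathbb E|\xi|^p$. In the same way, $v_{p_0}$ is integrable for $p_0=1+1/q$.

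Suppose that (6) holds. For small $t\in\mathcal T$, let $j$ be the largest integer with $2^{j(q+1)}m(t)\le1$. Then $j\ge j_0$, $m(t)\le4^{-j}$ and $2^{j+1}>m(t)^{-1/(q+1)}$. The exponent conjugate to $p_0$ is $q+1$, so Hölder's inequality gives
$$
c\,2^j\le\sum_k|h(k,t)|\,2^{jk}\frac{m(t)^k}{k!}\le v_{p_0}(t)^{1/p_0}\exp\Big\{\frac{2^{j(q+1)}m(t)}{q+1}\Big\}\le e\,v_{p_0}(t)^{1/p_0}.
$$
Thus $v_{p_0}(t)\ge c\,m(t)^{-1/q}\ge c/t$, which is not integrable. ∎

**Proof of part (a).** If $\liminf\phi(k)/k>0$, then $\phi(k)\ge ck-C$ for all $k$. By Lemma 1, $g(\lambda,t)\ge g(\lambda,\infty)\ge c\lambda-C$ for all $t\in\mathcal T$. This implies (6), contradicting Lemma 2. ∎

**Proof of part (b).** Remove a null set from $\mathcal T$ so that $h(\cdot,t)$ is nondecreasing for all $t\in\mathcal T$. Let $a(t)=h(0,t)=g(0,t)$ be the score of an event-free death. By Lemma 1, $a$ is nonincreasing on $\mathcal T$ and $a\ge g(0,\infty)=0$. By Lemma 2, $\int_0^1a^p<\infty$. Hence $t\,a(t)^p\le C$, and since $pq\ge2$,
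$$
a(t)\le C\,m(t)^{-1/(pq)}\le C\,m(t)^{-1/2}.\tag{7}
$$

We have $g(\lambda,t)-a(t)=\sum_{k\ge1}\{h(k,t)-a(t)\}\pi_k\{\lambda m(t)\}$, a sum of nonnegative terms. Also $\pi_k(2x)\ge2e^{-x}\pi_k(x)$ for $k\ge1$. Together with Lemma 1, these facts give, for $t'\le t$ in $\mathcal T$,
$$
g(2\lambda,t')\ge g(2\lambda,t)\ge2e^{-\lambda m(t)}\{g(\lambda,t)-a(t)\}\ge0.\tag{8}
$$

*Step 1: a recursion.* For $j\ge0$, choose $t_j\in\mathcal T$ with $2^{-j-4}<m(t_j)<2^{-j-3}$. Put $G_j=g(2^j,t_j)$ and $a_j=a(t_j)$. Since $2e^{-1/8}\ge7/4$, inequality (8) yields
$$
G_j\le a_j+\tfrac47G_{j+1}.\tag{9}
$$

*Step 2: the remainder vanishes.* We claim that $\liminf_j(4/7)^jG_j=0$. Suppose instead that $G_j\ge c(7/4)^j$ for all large $j$.

Choose a second sequence $u_j\in\mathcal T$ with $(2/5)^{j+1}<m(u_j)<(2/5)^j$, and put $B_j=2^{-j}g(2^j,u_j)\ge0$. Since $\sqrt{5/2}<8/5$, inequality (7) gives $2^{-j}a(u_j)\le C(4/5)^j$. By (8),
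$$
B_{j+1}\ge e^{-(4/5)^j}B_j-C(4/5)^j.
$$
For large $i$ we have $u_i<t_i$, so $B_i\ge2^{-i}G_i\ge c(7/8)^i$. Iterating from $i$ and using $\sum_{j\ge0}(4/5)^j=5$, we obtain
$$
B_j\ge e^{-5}c\,(7/8)^i-5C(4/5)^i\qquad(j\ge i).
$$
Because $7/8>4/5$, we can fix $i$ so that the right side is a positive number $c'$.

For $j\ge2$ we have $4^{-j}<(2/5)^{j+1}$. Thus, for $j\ge\max(i,2)$, every $t\in\mathcal T$ with $m(t)\le4^{-j}$ satisfies $t<u_j$, and so $g(2^j,t)\ge c'2^j$. This contradicts Lemma 2 and proves the claim.

*Step 3: summation.* Iterating (9), and letting the remainder tend to zero along a subsequence, gives
$$
G_j\le\sum_{i\ge0}(4/7)^ia_{j+i}.\tag{10}
$$

By (ii), the ratio $t_j/2^{-j/q}$ is bounded above and away from zero. Fix $y>0$. If $j(y)$ is the first index with $a_j^p>y$, monotonicity of $a$ gives
$$
\sum_{j:\,a_j^p>y}2^{-j/q}\le C\,t_{j(y)}\le C\,\big|\{t:a(t)^p>y\}\big|.
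$$
Integrating over $y$ shows that $\sum_j2^{-j/q}a_j^p\le C\int_0^1a^p<\infty$. As in the proof of Hardy's inequality, we now apply Minkowski's inequality to (10):
$$
\Big(\sum_j2^{-j/q}G_j^p\Big)^{1/p}\le\sum_{i\ge0}\Big(\frac47\,2^{1/(pq)}\Big)^i\Big(\sum_j2^{-j/q}a_j^p\Big)^{1/p}<\infty.
$$
The geometric series converges because $pq\ge2$ and $4\sqrt2<7$.

Finally,
$$
G_j\ge g(2^j,\infty)\ge\phi(2^j)\sum_{k\ge2^j}\pi_k(2^j)\ge c\,\phi(2^j),
$$
since the Poisson tail probability is positive and tends to $1/2$. Hence $\sum_j2^{-j/q}\phi(2^j)^p<\infty$. Grouping the terms of (4) into the blocks $2^{j-1}<k\le2^j$ completes the proof. ∎

**Proof of part (c).** Extend $\phi$ to $[0,\infty)$ by linear interpolation, and let $\|\cdot\|$ be the $L^p$ norm for the measure $x^{-1-1/q}dx$. Then $\|\phi\|<\infty$, by (4) and because $p>1/q$. Define
$$
\Phi(x)=\int_0^{ex}\phi(y)\frac{dy}y=\int_0^\infty\phi(e^{1-u}x)\,du.
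$$
The function $x\Phi'(x)=\phi(ex)$ is continuous, nonnegative and nondecreasing. Restricting the first integral to $[x,ex]$ shows that $\Phi\ge\phi$. By Minkowski's inequality, $\|\Phi\|\le\|\phi\|\int_0^\infty e^{(1-u)/(pq)}du<\infty$.

Give survivors the loss $\phi(k)$, and set $h(k,t)=\Phi\{(k+1)/m(t)\}$. The proof of Corollary 1(b), together with $\Phi\ge\phi$, shows that (2) holds.

It remains to check the moment. Monotonicity and (4) imply $\phi(k)^p\le Ck^{1/q}\le Ck$, so survivors contribute at most $C\,\mathbb E\Lambda$ to $\mathbb E\mathcal L^p$. For $b>0$, a change of variable gives $\int_0^1\Phi(bt^{-q})^p\,dt\le b^{1/q}\|\Phi\|^p$. Since $K\le N(1)$ and the conditional density of $D$ is at most $\bar\alpha(\Lambda)$,
$$
\mathbb E\{\Delta\,h(K,D)^p\}\le\mathbb E\Big[\bar\alpha(\Lambda)\int_0^1\Phi\Big\{\frac{N(1)+1}{c_1t^q}\Big\}^pdt\Big]\le C\,\mathbb E\{\bar\alpha(\Lambda)(1+\Lambda)\}<\infty.
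$$
The influence function $(\mathcal L-lX)/\mathbb EX$ therefore has a finite $p$th moment, and the rate is event-monotone. Multiplying the loss by the constant $\mathbb E_PX$ makes its survivor profile exactly $\phi$. ∎

### A.3 Proof of Theorem 3

We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) in the following form. If the $n$-fold products of $Q$ and $Q'$ have total variation distance at most $1/2$, every estimator has mean absolute error at least $|\Psi(Q')-\Psi(Q)|/4$ under one of them. The hypothesis holds when $\chi^2(Q',Q)\le1/(2n)$.

*No larger exponent is attainable.* Suppose that $\kappa$ is attainable and exceeds $\max\{1-q\gamma,1/(q+1)\}$. Put $p=\max\{1/(q\gamma),1+1/q\}$, so that $p<1/(1-\kappa)$.

The variable $Y=\mathcal L-l(P)X$ has mean zero and is bounded below. For large $x$ with $u=P(Y>x)>0$, set
$$
n=\lfloor1/u\rfloor,\qquad Q=\big[1+\{\mathbb I(Y>x)-u\}/4\big]P.
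$$
Then $Q\in\mathcal N$, $\chi^2(Q,P)\le1/(16n)$, and $l(Q)-l(P)=\mathbb E_QY/\mathbb E_QX\ge xu/4$. The two-point bound gives $xu\le Cu^\kappa$, that is, $P(Y>x)\le Cx^{-1/(1-\kappa)}$. Hence $\mathbb E|Y|^p<\infty$. Theorem 2(b) now implies $\sum_kk^{\gamma p-1-1/q}<\infty$, which is false because $\gamma p\ge1/q$.

*Attainment.* For independent mean-zero variables and $1\le p\le2$, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_iY_i|^p\le2\sum_i\mathbb E|Y_i|^p$. Suppose that $\mathbb E_P\mathcal L^p<\infty$. With bars denoting sample means, the estimator $\bar{\mathcal L}/\max(\bar X,\mathbb E_PX/2)$ then has error $O(n^{-(1-1/p)})$ uniformly on $\mathcal N$.

The loss with $\phi(k)=k^\gamma$ and $h(k,t)=k/m(t)$ satisfies (2). For $1\le p<1+1/q$, the bound $K^p\le K^2$ gives
$$
\mathbb E\{\Delta\,h(K,D)^p\}\le\mathbb E\{\bar\alpha(\Lambda)(\Lambda+\Lambda^2)\}\int_0^1m(t)^{1-p}\,dt<\infty,
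$$
and survivors contribute a finite amount by (iv). So every exponent below $1/(q+1)$ is attainable.

If $1-q\gamma>1/(q+1)$, Theorem 2(c) supplies a suitable loss for every $p\le2$ with $1+1/q\le p<1/(q\gamma)$. The resulting exponents $1-1/p$ have supremum $\min(1/2,1-q\gamma)$. ∎

### A.4 Proof of Theorem 4

*Lower bound.* We combine the two-point bound with moment matching, a standard device for Poisson mixtures (see, for example, Wu and Yang, 2016). Choose $F_0$ and $F_1$ with equal moments of order less than $d$ and with $\psi(F_0)\ne\psi(F_1)$. Put $\sigma=F_1-F_0$ and $F_u=F_0+u\sigma$.

If $\psi(F_u)$ is constant on $0<u<1$, it jumps at an endpoint. Compare the laws without deaths at that endpoint and at distance $1/(2n)$ from it. Their $n$-fold products are within $1/2$ in total variation, so the risk is bounded away from zero.

Otherwise, $\psi(F_u)$ takes different values at some $0<u_0<u_1<1$. For small $\epsilon>0$, divide $[u_0,u_1]$ into at most $2/\epsilon$ intervals of length at most $\epsilon$. One of them, say $[u,u']$, satisfies $|\psi(F_{u'})-\psi(F_u)|\ge c\epsilon$. With $b=\min(u_0,1-u_1)$, we also have $F_u\ge b|\sigma|$.

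Let $w$ be a probability density on $(0,1]$ with $\epsilon\sup w\le b/16$. Define two laws of $(\Lambda,D)$. On $\{D>1\}$, both give $\Lambda$ the subprobability measure $3F_u/4$. On $\{D\le1\}$, they are
$$
\tfrac14F_u(d\lambda)\,dt\qquad\text{and}\qquad\tfrac14F_u(d\lambda)\,dt+(u'-u)\,w(t)\,\sigma(d\lambda)\,dt.
$$
Their frailty distributions are $F_u$ and $F_{u'}$. The added term is bounded in absolute value by $F_u(d\lambda)\,dt/16$, and $F_{u'}\ge15F_u/16$. The second measure is therefore nonnegative, with conditional death density at most $1/3$. Both observed laws, $Q$ and $Q'$, belong to $\mathcal M$.

Expanding $e^{-\lambda t}$ in a power series and using the matched moments gives, for $0<t\le1$,
$$
\Big|\int\pi_k(\lambda t)\,d\sigma\Big|\le\frac{e^22^kt^{\max(k,d)}}{k!},\qquad\text{while}\qquad\int\pi_k(\lambda t)\,dF_u\ge\frac{e^{-2}t^k}{k!}.
$$
The two laws agree on survivors, and they have the same distribution of event times given $(K,X,\Delta)$. Since $2\max(k,d)-k\ge d$, summing over $k$ yields
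$$
\chi^2(Q',Q)\le C\epsilon^2\int_0^1w(t)^2\,t^d\,dt.
$$

Take $\epsilon=\zeta\epsilon_{n,d}$ for a small constant $\zeta>0$, and put $\delta=n^{-1/(d+1)}$. For $d=1$, let $w(t)=1/\{t\log(1/\delta)\}$ on $[\delta,1]$. For $d\ge2$, let $w=1/\delta$ on $(0,\delta]$. In both cases $\epsilon\sup w\le b/16$ for large $n$, and $\chi^2(Q',Q)\le C\zeta^2/n$. For sufficiently small $\zeta$, the two-point bound gives a risk of at least $c\,\epsilon_{n,d}$.

*Upper bound.* Use the sample mean of
$$
Y=K(K-1)\cdots(K-d+1)\,X^{-d}\,\mathbb I(X>\delta),
$$
with the same $\delta$. Given $(\Lambda,X)$, the count $K$ is Poisson with mean $\Lambda X\le2$. Hence $\mathbb E(Y\mid\Lambda,X)=\Lambda^d\,\mathbb I(X>\delta)$ and $\mathbb E(Y^2\mid\Lambda,X)\le CX^{-d}\,\mathbb I(X>\delta)$. Uniformly over $\mathcal M$, the absolute bias is at most $2^{d-1}\delta$, and the variance is at most $Cn^{-1}(1+\int_\delta^1t^{-d}\,dt)$. The mean squared error is therefore $O(\epsilon_{n,d}^2)$. ∎
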